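# Sparse Position-Driven Attention Pays a Logarithmic Scratchpad Overhead on Multi-Operand Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2025) obtain length generalization on multi-operand addition with a scratchpad in which each prediction uses a few tokens, located by position IDs. We determine how short such a scratchpad can be. Consider $m$ operands of $n$ digits, a fixed vocabulary, and a Transformer whose attention reaches at most $k$ tokens per prediction, with $k$ sufficiently large. If position IDs choose these tokens, the response needs $\Omega(mn\log k/k)$ tokens, for any depth, width, precision and scratchpad format. The same bound holds for exact 1-layer models with arbitrary attention scores. For $k\le m^{1/3}$, one layer with one head attains it. In that range, two layers with a single content-driven head need only $\Theta(mn/k)$ tokens, so attending by position costs a factor $\Theta(\log k)$. Our proof also extends the majority lower bound of Lecomte, Ramakrishnan and Tan from non-adaptive to adaptive local queries.

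## 1 Introduction

Cho et al. (2025) combine a scratchpad (Nye et al., 2021) with Position Coupling (Cho et al., 2024; McLeish et al., 2024) to add many long integers. The scratchpad lists the running sums, so each new digit depends on a constant number of earlier ones. The position IDs say where those digits are. Trained models generalize in both operand length and operand count, and a 1-layer model provably implements the scheme.

The response in this scheme is about as long as the query. It is natural to shorten it by letting each prediction reach $k$ tokens. Every one of the $mn$ input digits must be read, so the best one could hope for is about $mn/k$ steps. The obvious method is slower by a factor of $\log k$, because the sum of $k$ digits takes about $\log k$ tokens to write down.

We show that no scratchpad and no assignment of position IDs removes this factor while attention is driven by position. We then remove it with one head that attends by content. Thus content-driven attention helps even on a task whose dependencies are all known in advance.

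### 1.1 Summary of Contributions

For exact addition with a fixed vocabulary and sufficiently large $k\le m^{1/3}$, we obtain the following tight bounds.

| Attention reaching at most $k$ tokens | Shortest response |
|---|---|
| Position-driven, any number of layers | $\Theta(mn\log k/k)$ |
| Arbitrary scores, one layer | $\Theta(mn\log k/k)$ |
| Arbitrary scores, two layers | $\Theta(mn/k)$ |

- Our main result is the lower bound in the first row (Theorem 4.1). It holds for all large $k$, allows the IDs to depend on the generated text, and needs only accuracy $k^{-1/6}$ on random inputs.
- The method shows that deterministically computing the majority of $N$ bits takes $\Omega(N\log k/k)$ adaptive queries to arbitrary functions of $k$ bits, for large $k\le N/\log^2N$ (Theorem 4.3). This is optimal.
- We give a 2-layer model that never writes the sums of the blocks it reads. It uses them as addresses of counters stored in the scratchpad (Theorem 5.2). One layer cannot achieve this saving (Theorem 5.1).

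## 2 Preliminaries

Logarithms are to base 2 unless marked. The vocabulary $\Sigma$ has a fixed size $b$, on which implicit constants may depend.

**Task.** The query consists of a BOS token, $m\ge2$ operands separated by '+', and '='. Each operand has exactly $n$ decimal digits, with leading zeros allowed. The response is a scratchpad, followed by the $\ell=n+\lceil\log_{10}m\rceil$ digits of the sum in reverse order and an EOS token. We write $T$ for the maximum response length. A model is *exact* if it is correct on every query. Our lower bounds use only that the answer is a function of the response.

**Sparse Transformers.** We use deterministic causal decoders, which may depend on $m,n,k$. The initial state of a position is a function of its token and its position IDs. In the query, IDs depend only on the index. In the response, they may be any function of the response up to that position.

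Each head has a *budget* $\kappa$. It scores every visible position by a function of the two states involved and keeps the best $\kappa$, breaking ties to the left. The new state is a function of the old state and the kept states. The last state of the last position determines the next token. If the budgets in layer $l$ sum to $k_l\ge1$, we call the model **$k$-sparse** when
$$\prod_l(1+k_l)\le k .$$
A prediction then reaches at most $k$ tokens through attention and residual connections. The model is **position-driven** if all scores depend only on position IDs.

In the lower bounds, all of these functions are arbitrary. The constructions use bilinear scores, averaging over the maximizers (softmax at zero temperature), residual connections, ReLU feed-forward layers and a linear readout.

**Local procedures.** A *procedure* writes $T\ge1$ tokens. After writing a prefix $u$, it reads a set $V(u)$ of input digits and writes a token $g_u(x_{V(u)})$, where $g_u$ is arbitrary. It is **$k$-local** if always $|V(u)|\le k$. Shorter responses are padded by steps that read nothing.

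Every position-driven $k$-sparse Transformer is a $k$-local procedure, because the response so far determines all the kept positions. The construction of Cho et al. (2025), at zero temperature, is 2-local. One of its heads attends to many positions, but that head ignores their digits.

### 2.1 Related Works

**Scratchpad length.** Building on Hahn (2020), Amiri et al. (2025) prove linear scratchpad lower bounds for hard attention. Baliga and Kim (2026) prove an average-case linear bound for multiplication under top-$k$ attention, and our attention model is essentially theirs. Both works treat the attention budget as a constant, whereas we determine the dependence on it. Barceló et al. (2025) characterize 1-layer hard-attention chains of thought by decision-tree rank. Some restriction on attention is necessary for our lower bounds: with dense attention and logarithmic precision, iterated addition needs no scratchpad (Feng et al., 2024).

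**Compositions of local functions.** Hrubeš and Rao (2015) study circuits whose gates are arbitrary functions of $k$ inputs. The closest result to ours is by Lecomte, Ramakrishnan and Tan (2022). They show that determining the Hamming weight or majority of $N$ bits takes $\Omega(N\log k/k)$ such functions, *fixed in advance*, for $k\le N^{1-\epsilon}$. A scratchpad is adaptive: changing one token may change every later function, so their argument does not apply. For adaptive majority queries on at most $k$ bits, Posobin (2017) gives the bounds $\lceil N/k\rceil$ and $O(N\log k/k)$. Theorem 4.3 closes this gap in its range of $k$.

**Ideas we borrow.** The link between an unbiased input bit and an almost shift-invariant sum comes from Lecomte et al. (2022). Coloring steps to isolate two sets of variables follows Alon and Maass (1988). Lecomte and Ramakrishnan (2026) remove a logarithmic factor from the exponent of shallow majority circuits by comparing block weights instead of recording them. Our counters pursue the same idea in a deterministic decoder.

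## 3 Warm-up: Parity Has No Overhead

For the parity of $N$ bits, a 1-layer position-driven model can attend to $k-1$ fresh bits, combine them with the current token, and write the running parity. This takes $\lceil N/(k-1)\rceil$ steps. Any exact $k$-local procedure needs $N/k$ steps, since it must read every bit.

So a longer reach pays off in full for parity. For addition, we must show that a typical digit is read about $\log k$ times, however the reads are arranged.

## 4 Position-Driven Attention on Multi-Operand Addition

**Theorem 4.1.** *There is $k_0=k_0(b)$ such that the following holds for $k\ge k_0$. If a $k$-local procedure outputs the correct sum with probability at least $k^{-1/6}$ on uniformly random digits, then*
$$T\ge\frac{mn\log k}{8k\log(4b^2)} .$$
*In particular, this holds for position-driven $k$-sparse Transformers of any depth.*

For constant $k$ and $n\ge\log m$, the scratchpad of Cho et al. (2025) therefore has optimal order. At the other end, an exact response of $O(n)$ tokens forces $k=\Omega(m\log m)$. Reaching a constant number of digits per operand is not enough.

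To see the key idea, fix a response and consider the inputs that produce it. Choose a digit $x_i$ that is read at only $q$ steps, and set those steps aside. Coloring the other steps red and blue isolates two sets of digits, $A$ and $B$, that no remaining step reads together.

If the response is short and $q$ is small, we can typically change $x_i$ and keep the response by adjusting only $A$. We can also do so by adjusting only $B$. Raising $x_i$ through $A$ and lowering it through $B$ moves one unit of the sum from $A$ to $B$. After many such cycles, we splice the old $A$ to the new $B$. The result has a different sum, yet only the $q$ steps we set aside can notice. These steps have just $b^q$ outcomes, which is too few. Appendix A makes this a counting argument.

**Theorem 4.2.** *For $5\le k\le mn$, there is an exact 1-layer, 1-head, position-driven $k$-sparse Transformer with embedding dimension $O(\log(mn))$ and*
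$$T=O\big((mn/k+\ell)\log k\big).$$

This matches Theorem 4.1 whenever $k\le mn/\ell$. The construction is carry-save addition (Wallace, 1964) and appears in Appendix B.

The overhead persists when we ask only whether a single column sum reaches a threshold. We prove this in Appendix D.

**Theorem 4.3.** *For sufficiently large $k\le N/\log^2N$, every $k$-local procedure that determines the majority of $N$ bits on all inputs has $T=\Omega(N\log k/k)$.*

## 5 Content-Driven Attention on Multi-Operand Addition

A head with arbitrary scores can search the whole query, so the model need not be a local procedure. With one layer, this does not help.

**Theorem 5.1.** *For sufficiently large $k$ and $mn$, every exact 1-layer $k$-sparse Transformer has $T=\Omega(mn\log k/k)$.*

**Theorem 5.2.** *For $18\le k\le m$, there is an exact 2-layer $k$-sparse Transformer with embedding dimension $O(\log(mn))$ and*
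$$T=O(mn/k+nk\log^2m).$$
*It has two position-driven heads in the first layer and one head of budget 1 in the second. Conversely, for sufficiently large $mn$, every exact 2-layer $k$-sparse Transformer has $T=\Omega(mn/k)$.*

The two bounds match for $k\le m^{1/3}$.

As an example of the construction, suppose four blocks of digits in one column have sums $7,3,7,7$. We keep a binary counter for each possible sum. For each block we increment its counter and write only the bits that change:
$$\texttt{1}\qquad\texttt{1}\qquad\texttt{01}\qquad\texttt{1}.$$
The text does not say which counter a bit belongs to. The first layer recovers this by reading the block, and the second layer finds the latest bit with the same address. An increment costs at most two tokens on average. At the end, the counters give $3\cdot7+1\cdot3$.

Appendix B gives the construction, and Appendix C proves both lower bounds.

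## 6 Conclusion

Letting each prediction reach $k$ tokens by position shortens the addition scratchpad by a factor of order $k/\log k$, and no more. For large $k\le m^{1/3}$, two layers achieve the full factor $k$. Both the second layer and the content-driven scores are necessary for this.

**Limitation.** Our results concern expressivity. The constructions use position IDs tailored to $m,n,k$, and we do not claim that training finds them. The constants are too large to give numerical predictions at experimental sizes. We count tokens and do not charge for scoring keys. Content-driven models with three or more layers are not covered, and we do not determine the 2-layer optimum for $k$ close to $m$.

## A Proof of Theorem 4.1

Let $F(x)=\sum_{i=1}^N w_ix_i$ on $\{0,1\}^N$, where every $w_i\ne0$. Given sets $V_1,\dots,V_T\subseteq[N]$, put $R_i=\{t:i\in V_t\}$. For a real parameter $q\ge0$, call $i$ *light* if $|R_i|\le q$.

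### A.1 Splicing Produces Many Sums

Let $C\subseteq\{0,1\}^N$ be a nonempty set on which $F$ has a constant value $f$. Its *deficiency* is $\Lambda=N-\log|C|$. Define
$$U_i=\{y:\text{ for each }t\notin R_i,\text{ some }x\in C\text{ agrees with }y\text{ on }V_t\},$$
$$\nu_i(h)=|\{y\in U_i:F(y)=f+hw_i\}|.$$

**Lemma A.1.** *For every integer $s\ge1$, all but at most $2^{q+8}s^2\Lambda$ light variables $i$ satisfy*
$$\nu_i(h)\,\nu_i(-h)\ge|C|^2/16\qquad(h=1,\dots,s).\tag{1}$$

*Proof.* **Step 1: most variables have small bias.** Let $X$ be uniform on $C$, and write $X_{-D}$ for its coordinates outside $D$. For $i\in D$, put
$$\beta(i,D)=\mathbb E\,\Big|\mathbb E\big[(-1)^{X_i}\mid X_{-D}\big]\Big| .$$
Pinsker's and Jensen's inequalities give $\beta(i,D)^2\le2\big(1-H(X_i\mid X_{-D})\big)$. Also
$$H(X_D\mid X_{-D})=H(X)-H(X_{-D})\ge|D|-\Lambda.$$
By subadditivity of entropy, every set $D$ satisfies
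$$\sum_{i\in D}\beta(i,D)^2\le2\Lambda.\tag{2}$$

Color every step $t$ and every variable red or blue, independently and uniformly. Let $D$ consist of the red variables $j$ for which all of $R_j$ is red. A light variable lies in $D$ with probability at least $2^{-q-1}$. Put $\varepsilon_i=\mathbb E[\beta(i,D)^2\mid i\in D]$. Averaging (2) gives
$$\sum_{i\text{ light}}\varepsilon_i\le2^{q+2}\Lambda.$$
Hence all but $2^{q+8}s^2\Lambda$ light variables have $\varepsilon_i\le1/(64s^2)$. We prove (1) for each such $i$.

**Step 2: two isolated sets.** Let $A$ consist of the red variables $j\ne i$ for which all of $R_j\setminus R_i$ is red. Define $B$ in the same way with blue. These sets are disjoint, and no $V_t$ with $t\notin R_i$ meets both.

Each of $A\cup\{i\}$ and $B\cup\{i\}$ has the distribution of $D$ conditioned on $i\in D$. Write $\beta_A=\beta(i,A\cup\{i\})$ and $\beta_B=\beta(i,B\cup\{i\})$. We can fix a coloring with $\beta_A^2+\beta_B^2\le2\varepsilon_i$. For this coloring,
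$$\eta:=\beta_A+\beta_B\le2\sqrt{\varepsilon_i}\le\frac1{4s}.$$

**Step 3: the sum over $A$ is almost shift-invariant.** Let $\xi(x)$ be the part of $x$ outside $A\cup B\cup\{i\}$, and let $\sigma(x)=\sum_{j\in A}w_jx_j$. For $c\in\{0,1\}$, define
$$\gamma_c(\xi,v)=|\{x\in C:\xi(x)=\xi,\ \sigma(x)=v,\ x_i=c\}|.$$
All sums below range over $\xi$ and $v$.

The pair $(\xi,\sigma)$ is determined by the coordinates outside $B\cup\{i\}$. By the triangle inequality,
$$\sum|\gamma_0(\xi,v)-\gamma_1(\xi,v)|\le\beta_B|C|.\tag{3}$$
Since $F$ is constant on $C$, the pair $(\xi,\sigma+w_ix_i)$ is determined on $C$ by the coordinates outside $A\cup\{i\}$. Therefore
$$\sum|\gamma_0(\xi,v+w_i)-\gamma_1(\xi,v)|\le\beta_A|C|.\tag{4}$$

By (3) and (4), shifting $v$ by $w_i$ moves $\gamma_0$ by at most $\eta|C|$ in $\ell_1$ distance. Shifting by $hw_i$ therefore moves it by at most $h\eta|C|$. Inequality (3) also gives $\sum\gamma_0\ge(1-\eta)|C|/2$. Thus, for $1\le h\le s$,
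$$\sum\min\{\gamma_0(\xi,v),\gamma_0(\xi,v+hw_i)\}\ge\frac{1-\eta-h\eta}{2}|C|\ge\frac{|C|}4.\tag{5}$$

**Step 4: splicing.** Among the points counted by $\gamma_0(\xi,v)$, let $\alpha(\xi,v)$ and $\alpha'(\xi,v)$ be the numbers of distinct restrictions to $A$ and to $B$. Then $\gamma_0\le\alpha\alpha'$.

Take a point counted by $\gamma_0(\xi,v)$, and replace its $A$-part by that of a point counted by $\gamma_0(\xi,v+hw_i)$. On each $V_t$ with $t\notin R_i$, the new point agrees with one of these two points. So it lies in $U_i$, and its $F$-value is $f+hw_i$. The new point determines $\xi$, $v$ and both parts. Splicing in both directions gives
$$\nu_i(h)\ge\sum\alpha(\xi,v+hw_i)\,\alpha'(\xi,v),\qquad
\nu_i(-h)\ge\sum\alpha(\xi,v)\,\alpha'(\xi,v+hw_i).$$
By the Cauchy–Schwarz inequality and (5),
$$\sqrt{\nu_i(h)\nu_i(-h)}\ge\sum\sqrt{\gamma_0(\xi,v)\,\gamma_0(\xi,v+hw_i)}\ge|C|/4.\qquad\square$$

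### A.2 Few Steps Have Few Outcomes

Fix a procedure. A string $\tau\in\Sigma^T$ determines the sets $V_t=V(\tau_{<t})$. For $I\subseteq[N]$, let $Q_I(\tau)$ count the steps at which $V_t$ meets $I$. Let $W_{\tau,I}$ be the set of inputs $x$ with $g_{\tau_{<t}}(x_{V_t})=\tau_t$ at all the other steps.

**Lemma A.2.** *Each input lies in $W_{\tau,I}$ for at most $b^q$ strings $\tau$ with $Q_I(\tau)\le q$.*

*Proof.* Run the procedure on $x$, but write a uniformly random token whenever a step reads a variable of $I$. Each $\tau$ with $x\in W_{\tau,I}$ appears with probability $b^{-Q_I(\tau)}$. These probabilities sum to 1. $\square$

### A.3 Combining the Two Counts

**Proposition A.3.** *Suppose a procedure determines $F(x)$ with probability at least $\delta>0$ for uniform $x$. Suppose also that along every response at least $N/2$ variables are light. Then*
$$N\le2^{20}(2b^2)^q\,\delta^{-3}\,T\log b .$$

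*Proof.* Let $C_\tau$ be the set of inputs that produce $\tau$ and are answered correctly. The function $F$ is constant on it. Call $\tau$ *large* if $|C_\tau|\ge(\delta/2)b^{-T}2^N$. The large responses account for at least $(\delta/2)2^N$ correctly answered inputs. Each has deficiency at most
$$\Lambda_0=T\log b+\log(2/\delta)\le2\delta^{-1}T\log b.$$

Put $s=\lfloor16b^q/\delta\rfloor+1$, and suppose that $2^{q+8}s^2\Lambda_0\le N/4$. For each large $\tau$, Lemma A.1 gives at least $N/4$ light variables satisfying (1) with $C=C_\tau$. For these variables, $U_i\subseteq W_{\tau,\{i\}}$ gives
$$|W_{\tau,\{i\}}|\ge\sum_{h=1}^s\big(\nu_i(h)+\nu_i(-h)\big)\ge s|C_\tau|/2.$$
Sum over these pairs $(\tau,i)$, and bound the total by Lemma A.2:
$$\frac N4\cdot\frac s2\cdot\frac\delta2\,2^N\le Nb^q2^N.$$
This contradicts the choice of $s$. Hence $N<2^{q+10}s^2\Lambda_0$, and $s\le17b^q/\delta$ gives the claim. $\square$

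*Proof of Theorem 4.1.* Write each digit as $2d_i+x_i$ with $x_i\in\{0,1\}$. By averaging, we can fix all the $d_i$ so that the accuracy remains at least $\delta=k^{-1/6}$. Up to an additive constant, the sum is now a function $F$ of $N=mn$ bits, with powers of ten as weights.

A response makes at most $kT$ reads. With $q=2kT/N$, at least half of the variables are therefore light. Substitute $T=qN/(2k)$ in Proposition A.3 and use $q\le2^q$:
$$\sqrt k\le2^{19}(4b^2)^q\log b.$$
For large $k$ this gives $q\ge\log k/(4\log(4b^2))$, which is the stated bound. $\square$

## B Formal Constructions

As in Cho et al. (2025), we encode IDs by distinct vectors in $\{\pm1\}^P$. Equal codes have inner product $P$, and different codes have inner product at most $P-2$. We also use the fact that a ReLU network with one hidden layer realizes any function on a finite set.

### B.1 One Layer: Proof of Theorem 4.2

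Let $r\ge4$, and let $\lambda\le r/2$ be the number of decimal digits of $9r$. Suppose $M$ *live* digits are assigned to columns, where column $c$ has weight $10^c$. Suppose their weighted total is below $10^\ell$.

**Scratchpad.** Process the columns $c=0,\dots,\ell-1$ in order. While column $c$ has more than one live digit, perform the following operation.

1. Retire $r$ of its live digits, or all of them if there are fewer.
2. Write the $\lambda$ digits of their sum, and make these live in columns $c,\dots,c+\lambda-1$.

The total is preserved, so digits in columns $\ell$ and above are zero. At the end, copy the remaining digit of each column, or 0 if it has none, and write EOS.

At most one operation per column retires fewer than $r$ digits, and it adds at most $\lambda$ live digits. Every other operation reduces their number by at least $r/2$. There are thus at most $2(M+\lambda\ell)/r+\ell$ operations, and the number of tokens is
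$$O\big((M/r+\ell)\log r\big).\tag{6}$$

**Transformer block.** The schedule does not depend on the digit values. Counting the final copies as operations, each token is used by at most one operation. Give each position three IDs:

- a *key ID*, naming the operation that uses its token, or a dummy value if none does;
- a *query ID*, naming the operation that produces the next token;
- an *instruction*, giving the size of that operation and the digit to output, or requesting EOS.

BOS has its own key ID and value zero. Positions with nothing to read ask for BOS.

One head matches query IDs to key IDs and returns the average of at most $r$ digits. The feed-forward layer maps this average and the instruction to the next token. Codes of length $O(\log(mn))$ suffice. Taking $r=k-1$ and $M=mn$ proves the theorem. $\square$

### B.2 Two Layers: The Upper Bound in Theorem 5.2

Put $r=\lfloor(k-2)/4\rfloor\ge4$ and $G=\lfloor m/r\rfloor$. Split each input column $c$ into $G$ blocks of $r$ digits, with fewer than $r$ digits left over. Let $z(c,g)\in\{0,\dots,9r\}$ be the sum of block $g\in[G]$. For each pair $(c,z)$ we maintain a binary counter, initially zero. Its bit of weight $2^p$ has *address* $(c,z,p)$.

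**Stage 1: counting.** For each block $(c,g)$ in order, increment the counter $(c,z(c,g))$. Write the new values of the bits that change, lowest first, so that the block contributes a string $0\cdots01$.

The current value of a bit is the latest token written at its address, or zero if there is none. Each new token is the complement of that value. A counter incremented $j$ times changes at most $\sum_p\lfloor j/2^p\rfloor\le2j$ bits. This stage therefore has at most $2nG$ tokens.

**Stage 2: reading the counters.** For each address $(c,z,p)$ with $2^p\le G$, write $2^pz$ if the bit is 1, and zero otherwise. Use as many decimal digits as $9m$ has, and assign them to columns $c,c+1,\dots$. This takes $O(nk\log^2m)$ tokens.

**Stage 3: adding.** The digits from Stage 2 and the leftover input digits have the required total. Apply Section B.1 to them. By (6), this takes a further $O(nk\log^2m)$ tokens.

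**Position IDs.** In Stage 1, the number of 1s written so far identifies the next block. The number of 0s since the last 1 gives $p$. Afterwards the schedule is fixed. Hence each position can carry the stage and indices of both its own token and the next one. These IDs are functions of the response so far.

**Layer 1.** One head averages the block of the current token, and another averages the block of the next token. The feed-forward layer converts the averages to codes for the block sums. Together with the IDs, this gives the current and next addresses, each as a vector in $\{\pm1\}^P$ with $2\le P=O(\log(mn))$.

In Stage 2, the next address comes entirely from the IDs. In Stage 3, the second head acts as in Section B.1. Idle heads attend to BOS.

**Layer 2.** The query vector is the code of the next address, or $\mathbf 0$ if none is needed, followed by a 1. The keys are
$$\big(\text{address code},\tfrac{g}{G+1}\big)\ \text{ for a Stage 1 token of block }g,\qquad\big(\mathbf 0,P-\tfrac12\big)\ \text{ for BOS},$$
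and zero for all other tokens.

A matching address scores above $P$, with later blocks scoring higher. BOS scores $P-\frac12$, and everything else scores below $P-1$. The unique maximizer is thus the latest match, or BOS if there is none. Its digit value is the current bit. The feed-forward layer then outputs the token that the stage prescribes.

The model has $(1+k_1)(1+k_2)=2(1+2r)\le k$, and its response has the claimed length. $\square$

## C Lower Bounds for Arbitrary Scores

Restrict all $N=mn$ digits to $\{0,1\}$. Once the attending state is fixed, a first-layer head ranks the visible pairs (variable, value) in a fixed order. A head of budget $\kappa$ sees the digits only through the $\kappa$ best pairs present in the input. A *probe* is a collection of such heads, and its budget is the sum of theirs. A *support* of a probe is a set of variables that determines all of these best pairs.

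### C.1 Making Probes Local

**Lemma C.1.** *There is an absolute constant $K\ge96$ such that the following holds for large $N$ and all $\kappa\ge1$. Take at most $e^{N/K}$ sequences, each of at most $6N$ probes with budget at most $\kappa$. We can fix some variables, leaving at least $N/3$ free, so that on the remaining inputs each sequence has these properties:*

1. *Each probe has a support determined by that probe and its predecessors.*
2. *There is one set $E$ of at most $N/12$ variables such that each of these supports has at most $K\kappa$ elements outside $E$.*

*Proof.* Independently leave each variable free with probability $1/2$, and fix it to each value with probability $1/4$.

Process a sequence in order, starting from $E=\emptyset$. Each head of the current probe lists its variables by their better-ranked pair. It skips members of $E$ and inspects the others in order. A *hit* is an inspected variable that is fixed to its better value. The head stops when its number of hits equals its budget, or when the list ends.

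No later variable can outrank these hits. So if $J$ is the set inspected by the probe, then $E\cup J$ is a support. If $|J|>K\kappa$, call the probe *long* and add $J$ to $E$. It remains to bound the final size of $E$.

There are at most $N/(K\kappa)$ long probes. Fix any set of at most that many probes, and run the process on these alone, always adding $J$ to $E$. The first inspection of a variable is a hit with probability $1/4$, independently of the past. The total number of hits is at most $N/K\le N/96$. For $|E|$ to exceed $N/12$, the first $\lceil N/12\rceil$ newly inspected variables must yield at most half their expected number of hits. By a Chernoff bound, this has probability at most $e^{-N/384}$.

When the chosen set is the true set of long probes, the two processes produce the same $E$. There are at most $(6eK)^{N/K}$ choices per sequence. The total failure probability is therefore at most
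$$(6e^2K)^{N/K}e^{-N/384},$$
which tends to zero if $K$ is a large enough constant. The probability of having fewer than $N/3$ free variables also tends to zero. $\square$

### C.2 One Layer: Proof of Theorem 5.1

We may assume $T\le N/(K\ln b)$, since otherwise the bound already holds. Each string in $\Sigma^T$ gives a sequence of $T$ probes of budget at most $k$. Apply Lemma C.1 to all these sequences. The model becomes a procedure on $N'\ge N/3$ free variables, which reads at each step the free variables of the support.

Put $q=12KkT/N$. Along any response, at most $N/12$ variables outside $E$ are read more than $q$ times. Hence at least $N'-N/6\ge N'/2$ variables are light. Proposition A.3 with $\delta=1$ gives
$$4Kk\le2^{20}q(2b^2)^q\log b.$$
Thus $q=\Omega(\log k)$, and $T=\Omega(N\log k/k)$. $\square$

### C.3 Two Layers: The Lower Bound in Theorem 5.2

The query has at most $3N$ positions, each with at most two possible tokens. Their first-layer heads form one sequence of at most $6N$ probes of budget $k_1$. Apply Lemma C.1, and fix the variables of $E$ as well. At least $N/4$ variables remain free. The first-layer output at each query position now depends on at most $2Kk_1+1$ of them.

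We next use the greedy restriction of Hahn (2020) and Amiri et al. (2025). Suppose the attending state is constant and each visible state depends on at most $d$ free variables. For one head, choose the position and the assignment to its variables that achieve the best rank, and fix that assignment. This position now comes first on every remaining input. Repeat among the other positions until the budget is used, and do the same for every head. Fixing at most $k_ld$ variables thus makes the output of layer $l$ at the attending position constant.

Apply this to each prediction in turn, with $d=1$ in the first layer and $d=2Kk_1+1$ in the second. The first-layer outputs at earlier response positions are already constant. Each token becomes constant after fixing at most
$$k_1+k_2(2Kk_1+1)\le2Kk$$
variables. Once the whole response is constant, exactness implies that no variable is free. Hence $2KkT\ge N/4$. $\square$

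## D Proof of Theorem 4.3

Run a majority procedure twice, with its last bit fixed to 0 and then to 1. This decides whether the other bits have weight equal to half their number, rounded down. After renaming $N$ and $T$, it suffices to treat a procedure that decides membership in
$$\mathcal M=\{x\in\{0,1\}^N:\textstyle\sum_ix_i=\lfloor N/2\rfloor\},$$
where $k=O(N/\log^2N)$. Put $q=2kT/N$. We may assume $q\le\log k$.

**Large responses.** The input sets $C_\tau$ of the accepting responses partition $\mathcal M$. Every accepting response reads every variable, so $T\ge N/k$. Call it *large* if $|C_\tau|\ge|\mathcal M|b^{-T}/2$. The large responses cover at least half of $\mathcal M$. Since $|\mathcal M|\ge2^N/(N+1)$, each has deficiency at most
$$\Lambda_0=T\log b+\log(2N+2)=O(T).$$

Fix a large $\tau$. Call an ordered pair $(i,j)$ *admissible* if both variables are light and $R_i\cap R_j=\emptyset$. There are at least $(N/2)(N/2-qk)\ge N^2/5$ admissible pairs.

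**Splitting into a product.** Label each step left or right, independently and uniformly. Let $Y$ be the set of variables read only by left steps, and $Z$ the set read only by right steps. Draw an input uniformly from $C_\tau$ and fix its coordinates outside $Y\cup Z$.

No step reads both $Y$ and $Z$, so the resulting section of $C_\tau$ is a product $C_Y\times C_Z$. The weight is constant on each factor. By the entropy inequality preceding (2), the sum of the two deficiencies has expectation at most $\Lambda_0$.

Apply Lemma A.1 to both factors with $s=\lfloor320b^{2q}\rfloor+1$. Say that an admissible pair *fails* if $i\in Y$, $j\in Z$, and one of them violates (1) in its factor. The expected number of failing pairs is at most $2^{q+8}s^2\Lambda_0N$.

Each admissible pair has $i\in Y$ and $j\in Z$ with probability at least $4^{-q}$. Therefore all but $2^{3q+9}s^2\Lambda_0N$ admissible pairs fail with conditional probability at most $1/2$. For each of these pairs, fix a labeling with $i\in Y$ and $j\in Z$ under which the sections where it does not fail cover at least half of $C_\tau$.

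**Opposite shifts.** In such a section, combine a point of $U_i$ whose weight is shifted by $h$ with a point of $U_j$ whose weight is shifted by $-h$. The result lies in $W_{\tau,\{i,j\}}\cap\mathcal M$. By (1) and the AM–GM inequality, the number of these points is at least
$$\sum_{h=1}^s\big(\nu_i(h)\nu_j(-h)+\nu_i(-h)\nu_j(h)\big)\ge\frac s8|C_Y||C_Z|.$$
Summing over the sections gives $|W_{\tau,\{i,j\}}\cap\mathcal M|\ge s|C_\tau|/16$.

Suppose that $2^{3q+9}s^2\Lambda_0\le N/10$. Then this inequality holds for at least $N^2/10$ pairs for each large $\tau$. Summing, and applying Lemma A.2 with $2q$ in place of $q$, gives
$$\frac{N^2}{10}\cdot\frac s{16}\cdot\frac{|\mathcal M|}2\le N^2b^{2q}|\mathcal M|,$$
which contradicts the choice of $s$. Hence $N=O\big((8b^4)^qT\big)$. Substituting $T=qN/(2k)$ gives $q=\Omega(\log k)$, and so $T=\Omega(N\log k/k)$. $\square$
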